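# A Convexity Classification of Sample-Complexity Curves in Identity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Each reference distribution $q$ defines a curve: the number of samples needed to test identity to $q$, as a function of the total-variation radius. Recent work evaluates this curve within universal constant factors. We ask which curves occur, and what a curve reveals about its reference.

Call a reference on a countable domain *balanced* if no atom exceeds $1/2$. For balanced references, radii below $1/2$, and each error probability $\delta\le1/3$, the curves are, up to universal factors, exactly the functions $\log(1/\delta)\,N$ such that $N^2$ is convex and $N^{-1/2}$ is convex, 1-Lipschitz, and zero at the origin. At constant error, we extend the classification to all radii, to references with a dominant atom, and to each support size up to a constant factor.

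We also determine when two balanced references have comparable constant-error curves at all radii. Such a curve fixes the Rényi entropy of order $\beta$ within an additive constant precisely when $2/3\le\beta\le3/2$. For balanced references with at most $k$ atoms, $\Theta(\log k)$ bits are necessary and sufficient to describe the whole curve within constant factors. The main tool is a decomposition of a measure into power-law blocks that preserves every quantile within a constant factor.

## 1 Introduction

Let $N^*(q,\varepsilon)$ be the number of samples needed to distinguish a known distribution $q$ from every $p$ with $\mathrm{TV}(p,q)>\varepsilon$. For a uniform reference on $k$ labels and $\varepsilon<1/2$, it has order $\sqrt k/\varepsilon^2$. For other references it can fall by a power of $k$ across a very short interval of radii. Which functions of $\varepsilon$ are possible?

This question depends on keeping the radius exact. The bounds of Valiant and Valiant [VV17] and of Blais, Canonne, and Gur [BCG19] rescale the radius, and so cannot see the shape of a steep fall. Answering a question of Canonne [Can24], Zheng [Zhe26] evaluates $N^*(q,\varepsilon)$ at the exact radius by a convex program. Zhang [Zha26] gives formulas at every confidence level and surveys other 2026 solutions for constant error, including a formula due to Qin. These results pass from a reference to its curve. To our knowledge, neither the range of this map nor its fibers have been described.

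We describe both. For balanced references and radii below $1/2$, the only laws are that $N^2$ and $N^{-1/2}$ are convex, together with a normalization. Every function obeying them is, within universal factors, the curve of one reference at all these radii simultaneously. Over the full range of radii, the curve of a balanced reference carries the same information as the quantiles of $\log(1/q_X)+Z$, up to bounded additive error. Here $X\sim q$ and $Z$ is a fixed two-sided exponential noise. Hence the curve determines the Shannon entropy within a constant, but not the collision entropy.

**The boundary exponent.** Take one atom of mass $1/2$ and $k$ atoms of mass $1/(2k)$. For $k^{-1/5}\le s\le1/4$, the sample complexity has order $s^{-2}$ at radius $1/2+s$ and order $\sqrt{ks}$ at radius $1/2-s$. Thus $N^{-1/2}$ is affine on one side and $N^2$ is affine on the other. The two pieces meet at $k^{2/5}$, the rate in Zheng's boundary example. That example saturates both convexity laws.

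**From curves to references.** We regard the inverse of a curve as the tail of a measure. The two convexity laws say that its density on a logarithmic scale rises no faster than $n^2$ and falls no faster than $n^{-1/2}$. We cut this measure into cells and replace each cell by one uniform block of atoms. Approximating the density within constant factors would rescale the radius. Each block therefore receives exactly the mass of its cell, and we show that the cumulative error is bounded by the local density.

**Relation to earlier work.** We use Zheng's theorem as a black box, and one corollary of Zhang's to vary the confidence level. Proposition 3.1 rewrites Zheng's program as a quantile formula. It is a variant of known formulas: the powers $2/3$ and $3/2$ and the truncation of the largest atom also appear in [Zha26]. Our cells are the discretizing sequences of interpolation theory [Osk77, Jan81, BK91], which approximate quasi-concave functions within constant factors. The additional step here is the control of quantiles.

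**Organization.** Section 2 states the results. Sections 3–4 give the quantile formula and the decomposition. Sections 5–7 prove the classification, and Section 8 treats references with the same curve. Appendix A proves the quantile formula.

## 2 Statistical conventions and the classification

A reference is a probability vector $q$ on a countably infinite domain, with largest entry $q_1<1$. Its *atoms* are its positive entries, and it is *balanced* if $q_1\le1/2$. Alternatives may use every label. For $0<\varepsilon<1$, let $N^*(q,\varepsilon,\delta)$ be the least sample size of a randomized test of $p=q$ against $\mathrm{TV}(p,q)>\varepsilon$ with both errors at most $\delta$. Put $N^*(q,\varepsilon)=N^*(q,\varepsilon,1/3)$.

The symbols $\lesssim$, $\asymp$, $c$, and $C$ involve only universal constants unless we say otherwise. Logarithms are natural.

### 2.1 Balanced references

Let $\mathcal B$ be the class of functions $N:(0,1/2)\to(0,\infty)$ such that $N(0+)=\infty$, $N^2$ is convex, and $N^{-1/2}$ is convex and 1-Lipschitz.

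**Theorem 2.1** (Radii below one half)**.** *Fix $0<\delta\le1/3$. For every balanced $q$ there is $N\in\mathcal B$, and for every $N\in\mathcal B$ there is a balanced $q$, such that*

$$N^*(q,\varepsilon,\delta)\asymp\log(1/\delta)\,N(\varepsilon)\qquad(0<\varepsilon<1/2).$$

To include all radii and the support size, let $1\le k\le\infty$. A *$k$-profile* is a continuous function $N$ on $(0,1]$, positive on $(0,1)$, with $N(0+)=\infty$ and $N(1)=0$, such that:

- **(P1)** $N^2$ and $N^{-1/2}$ are convex on $(0,1)$.
- **(P2)** $N^2$ is affine where the slope of $1/N$ exceeds $1$, and $N^{-1/2}$ is affine where that slope is below $k^{-1/2}$.

By (P1), $1/N$ is convex, so (P2) concerns an interval at each end. Also $N(\varepsilon)$ grows at least like $\varepsilon^{-2}$ at zero, so we may define

$$N^\dagger(\varepsilon)=\frac1y,\qquad\text{where }y\in(0,1)\text{ solves }\int_{1-y}^1N(x)^2\,dx=\frac1{1-\varepsilon}.\tag{1}$$

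**Theorem 2.2** (All radii)**.** *For every balanced $q$ with at most $k$ atoms there is a $Ck$-profile $N$ such that*

$$N^*(q,\varepsilon)\asymp N(\varepsilon)+N^\dagger(\varepsilon)\qquad(0<\varepsilon<1).\tag{2}$$

*Conversely, every $k$-profile satisfies (2) for some balanced $q$ with at most $Ck$ atoms.*

The second term matters only near $\varepsilon=1$: we will see that $N^\dagger(\varepsilon)\le\max\{N(\varepsilon),1/(1-\varepsilon)\}$.

### 2.2 A dominant atom

Extend each profile by zero to $[1,\infty)$.

**Theorem 2.3.** *If $q_1>1/2$ and $q$ has at most $k$ atoms, put $\mu=2(1-q_1)$. There is a $Ck$-profile $N$ with $N(3/4)\le C$ such that*

$$N^*(q,\varepsilon)\asymp\frac1\varepsilon+\frac1\mu N\!\left(\frac\varepsilon\mu\right)\qquad(0<\varepsilon<1).\tag{3}$$

*Conversely, let $0<\mu\le1$ and let $N$ be a $k$-profile with $N(3/4)\le K$. Some reference with at most $Ck$ atoms satisfies (3), with constants depending only on $K$.*

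### 2.3 References with the same curve

Let $X\sim q$, and let $Z$ be independent of $X$ with density $\frac15\min\{e^{z/2},e^{-z/3}\}$. The law of $\log(1/q_X)$ is the information spectrum of $q$ [Han03]. We call the law of $\log(1/q_X)+Z$ the *smoothed spectrum*.

Let $\mathsf W(q,q')$ be the $\infty$-Wasserstein distance between two smoothed spectra, that is, the uniform distance between their quantile functions. Put

$$\Delta(q,q')=\sup_{0<\varepsilon<1}\left|\log\frac{N^*(q,\varepsilon)}{N^*(q',\varepsilon)}\right|.$$

**Theorem 2.4** (Rigidity)**.** *For balanced $q$ and $q'$,*

$$\Delta(q,q')-C\le\mathsf W(q,q')\le2\Delta(q,q')+C.$$

Write $H_\beta(q)=(1-\beta)^{-1}\log\sum_iq_i^\beta$, with the usual limits at $\beta=0,1,\infty$.

**Corollary 2.5.** *The following hold for balanced references.*

*(a) If $2/3\le\beta\le3/2$, then $H_\beta(q)\le H_\beta(q')+2\Delta(q,q')+C$. For every other $\beta\in[0,\infty]$, there are finitely supported pairs with $\Delta\le C$ and arbitrarily large difference in $H_\beta$.*

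*(b) The curves of the factors determine the curve of a product:*

$$\Delta(q\otimes r,\,q'\otimes r')\le2\Delta(q,q')+2\Delta(r,r')+C.$$

*(c) For $k\ge2$, there is a list of at most $k^C$ references such that every reference with at most $k$ atoms is within $\Delta\le C$ of a member. For any fixed tolerance and all sufficiently large $k$, such a list needs at least $ck^{1/9}$ members.*

## 3 A quantile formula

Put $\chi(u)=\min\{u^{1/2},u^{-1/3}\}$ and

$$\psi(u)=\frac15\int_u^\infty\chi(s)\frac{ds}s=\begin{cases}1-\frac25u^{1/2},&u\le1,\\[2pt]\frac35u^{-1/3},&u\ge1.\end{cases}$$

For every $u>0$,

$$\psi(u)\le u^{-1/3},\qquad\tfrac25\min\{1,\sqrt u\}\le1-\psi(u)\le\min\{1,\sqrt u\}.\tag{4}$$

For a nonnegative vector $m$ with total mass $\mu\in(0,1]$, set

$$D_m(t)=\sum_im_i\psi(m_it),\qquad f_m(t)=-tD_m'(t)=\frac15\sum_im_i\chi(m_it).$$

The function $D_m$ is convex and decreases strictly from $\mu$ to zero. For a probability vector, $D_q(e^x)$ is the upper tail of the smoothed spectrum. The function $t^{1/3}f_m(t)$ is nondecreasing and $t^{-1/2}f_m(t)$ is nonincreasing. In particular, $tf_m(t)$ and $t/f_m(t)$ both increase.

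Define $N_m(D_m(t))=\sqrt{t/f_m(t)}$, and $N_m=0$ on $[\mu,\infty)$. Then $D_m'(t)=-N_m(D_m(t))^{-2}$, so

$$D_m^{-1}(\varepsilon)=\int_\varepsilon^1N_m(x)^2\,dx\qquad(0<\varepsilon<\mu).\tag{5}$$

Let $\tilde q$ be $q$ with $q_1$ replaced by $\min\{q_1,1-q_1\}$. Its first entry is still a largest one.

**Proposition 3.1.** *For every reference $q$ and $0<\varepsilon<1$, with $m=\tilde q$,*

$$N^*(q,\varepsilon)\asymp\frac1\varepsilon+N_m(\varepsilon)+\frac1h,\qquad h=1-D_m\!\left(\frac1{1-\varepsilon}\right).\tag{6}$$

For balanced $q$ we have $m=q$, and (5) identifies $1/h$ with $N_q^\dagger(\varepsilon)$, defined as in (1). In general,

$$h\ge1-D_m(1)\ge1-\mu+\tfrac25m_1^{3/2}.\tag{7}$$

So the last term of (6) can be dropped whenever $m_1\gtrsim\mu$.

## 4 Mass-preserving block decompositions

A *tail* is a function $F(x)=\int_x^\infty g(s)\,ds/s$ with $g>0$ and $F(0)<\infty$. We call $g$ its *density* and $F(0)$ its *mass*. Two tails are *$\Lambda$-close* if $F(\Lambda x)\le G(x)$ and $G(\Lambda x)\le F(x)$ for all $x$. For tails of equal mass, this says that their inverse functions agree within a factor $\Lambda$.

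The first lemma turns a small additive error into a bounded change of scale.

**Lemma 4.1.** *Let $\varphi$ be positive and continuous on $(0,\infty)$. Suppose that, on $(x_0,\infty)$, the tails $F,G$ have densities at least $\varphi/K$ and satisfy $|F-G|\le K\varphi$. Then both closeness inequalities hold for $x\ge x_0$, with $\Lambda=e^{K^2}$.*

*Proof.* Suppose $G(\Lambda x)>F(x)$ for some $x>x_0$, and let $z$ minimize $\varphi$ on $[x,\Lambda x]$. Then

$$G(z)-F(z)>[G(z)-G(\Lambda x)]+[F(x)-F(z)]\ge\frac{\varphi(z)\log\Lambda}K=K\varphi(z),$$

a contradiction. The other inequality is symmetric, and $x=x_0$ follows by continuity. □

**Lemma 4.2.** *If $q,q'$ are balanced and $D_q,D_{q'}$ are $\Lambda$-close, then $N^*(q',\cdot)\lesssim\Lambda N^*(q,\cdot)$.*

*Proof.* The growth bounds on the densities give

$$f_q(t)\lesssim D_q(t)-D_q(2t)\le D_{q'}(t/\Lambda)-D_{q'}(2\Lambda t)\lesssim\Lambda^{1/2}f_{q'}(t).$$

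If $D_q(t)=\varepsilon$, then $D_{q'}^{-1}(\varepsilon)\le\Lambda t$. Therefore

$$N_{q'}(\varepsilon)^2\le\frac{\Lambda t}{f_{q'}(\Lambda t)}\le\frac{\Lambda^{4/3}t}{f_{q'}(t)}\lesssim\Lambda^2N_q(\varepsilon)^2.$$

By convexity, $1-D_{q'}(s)\ge1-D_q(s/\Lambda)\ge(1-D_q(s))/\Lambda$. Apply (6). □

Let $(a,b)$ be either $(1/3,1/2)$ or $(1/2,2)$. A positive function $\varphi$ on $(0,\infty)$ is *$(a,b)$-regular* if $x^a\varphi(x)$ is nondecreasing and $x^{-b}\varphi(x)$ is nonincreasing. Such a function is locally Lipschitz. It has *window* $[x_-,x_+]$, where $0<x_-\le x_+\le\infty$, if $x^{-b}\varphi$ is constant below $x_-$ and $x^a\varphi$ is constant above $x_+$.

Put $\kappa(x)=\min\{x^b,x^{-a}\}$, and let $\Psi$ be the tail of mass one with density $\frac{ab}{a+b}\kappa$. For the first pair of exponents, $\Psi=\psi$.

**Lemma 4.3** (Block decomposition)**.** *Let $\varphi$ be $(a,b)$-regular with window $[x_-,x_+]$, and let $F$ be a tail with density $\asymp\varphi$. There are points $z_j\in[x_-,Cx_+]$ and masses $\nu_j\asymp\varphi(z_j)$, summing to $F(0)$, such that*

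$$G(x)=\sum_j\nu_j\Psi(x/z_j)$$

*has density $\asymp\varphi$ and is $C$-close to $F$. Each interval $[x,2x]$ contains $z_j$ for at most $C$ indices $j$.*

*Proof.* The functions $u=\log(x^a\varphi)$ and $v=\log(x^b/\varphi)$ are continuous and nondecreasing, with $u+v=(a+b)\log x$. Start at $x_0=x_-$. Let the node $x_{i+1}$ be the first point at which both $u$ and $v$ exceed their values at $x_i$ by at least one. Stop if there is no such point.

Consecutive nodes have ratio at least $e^{2/(a+b)}$. Since $u$ is constant above $x_+$, no node follows a node in $[x_+,\infty)$, and every node is at most $e^{1/(a+b)}x_+$.

The nodes cut $(0,\infty)$ into cells. We give each cell an anchor.

- The first cell $(0,x_0]$ has constant $v$ and is anchored at $x_0$.
- Between consecutive nodes, one of $u,v$ increases by exactly one. Anchor the cell at its left end if $u$ does, and at its right end otherwise.
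- On an unbounded last cell, one of $u,v$ increases by at most one. It cannot be $v$, since then $F$ would have infinite mass. Anchor this cell at its left end.

On cell $j$, with anchor $z_j$, we have $\varphi(x)\asymp\varphi(z_j)\kappa(x/z_j)$. Let $\nu_j$ be the exact mass that $F$ assigns to this cell. The cell has logarithmic length bounded below, so $\nu_j\asymp\varphi(z_j)$. It follows that the density of $G$ is $\gtrsim\varphi$.

For every $x$ and every node $x_i$,

$$\varphi(x_i)\kappa(x/x_i)=\varphi(x)\cdot\begin{cases}e^{-(u(x)-u(x_i))},&x_i\le x,\\e^{-(v(x_i)-v(x))},&x_i>x.\end{cases}$$

Both exponents increase by at least one per node as we move away from $x$, and a node anchors at most two cells. Hence $\sum_j\nu_j\kappa(x/z_j)\lesssim\varphi(x)$. In particular, the density of $G$ is $\lesssim\varphi$.

Finally, compare the part of $F$ contributed by cell $j$ with $\nu_j\Psi(x/z_j)$. They have the same mass, and both have density $\lesssim\nu_j\kappa(\cdot/z_j)$. Integrate these densities over $(x,\infty)$ if $x\ge z_j$, and over $(0,x)$ otherwise. In either case the two contributions differ at $x$ by $O(\nu_j\kappa(x/z_j))$. Summing gives $|F-G|\lesssim\varphi$, and Lemma 4.1 applies. □

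## 5 From references to profiles and back

### 5.1 Profiles as regular tails

Let $N$ have the positivity and endpoint values of a profile. If $N^2$ is convex, then $N$ is strictly decreasing. Write $\rho$ for its inverse and $\varphi(n)=-n\rho'(n)$.

Condition (P1) says that $x\mapsto\rho(\sqrt x)$ is convex and $x\mapsto\rho(x^{-2})$ is concave. In terms of $n$, their derivatives are $-\varphi(n)/(2n^2)$ and $2\sqrt n\,\varphi(n)$. The two monotonicity conditions together exclude jumps of $\varphi$. Thus (P1) holds exactly when $\rho$ is a tail of mass one with $(1/2,2)$-regular density.

The slope of $1/N$ at $\rho(n)$ is $1/(n\varphi(n))$, and $n\varphi(n)$ increases from zero to infinity. So (P2) says that $\varphi$ has a window $[n_-,n_+]$ with

$$n_-\varphi(n_-)\ge1,\qquad n_+\varphi(n_+)\le\sqrt k.$$

The second condition is void when $k=\infty$.

For a profile, choose the window with $n_-\varphi(n_-)=1$ and put $\eta_0=1-\rho(n_-)=1/(2n_-)$. The ratio $N(1-\eta)^2/\eta$ is nondecreasing in $\eta$ and equals $1/(4\eta_0^3)$ on $(0,\eta_0]$. Consequently

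$$N(1-\eta)\ge\tfrac12\sqrt\eta,\qquad N^\dagger(1-\eta)\le\max\{N(1-\eta),1/\eta\}.\tag{8}$$

For the second inequality, take $y=\min\{\eta,1/N(1-\eta)\}$ and note that

$$\int_{1-y}^1N^2\le\frac{y^2N(1-\eta)^2}{2\eta}<\frac1\eta.$$

Since $\eta N(1-\eta)\ge1/2$ for $\eta\ge\eta_0$, (8) gives $N^\dagger(1-\eta)\lesssim N(1-\eta)$ whenever $\eta\ge\min\{\eta_0,1/2\}$.

Convexity of $N^{-1/2}$ and (8) give $N(\varepsilon)\gtrsim\varepsilon^{-2}$ for $\varepsilon\le1/2$. Also $N^\dagger\ge1$. Hence $1/\varepsilon\lesssim N+N^\dagger$ at every radius. Moreover, $N\asymp N_q$ implies $N^\dagger\asymp N_q^\dagger$, because the integral in (1) is convex in $y$ and vanishes at zero.

By Proposition 3.1, it therefore suffices to prove both directions of Theorem 2.2 with (2) replaced by $N\asymp N_q$.

### 5.2 A change of variables

The relations $f(t)=\varphi(n)$ and $t=n^2\varphi(n)$, equivalently $n=\sqrt{t/f(t)}$, give

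$$n^{1/2}\varphi=(t^{1/3}f)^{3/4},\qquad n^{-2}\varphi=(t^{-1/2}f)^2,\qquad n\varphi=\sqrt{tf}.\tag{9}$$

Whether we start from a $(1/3,1/2)$-regular $f$ or a $(1/2,2)$-regular $\varphi$, the change of variables is an increasing bijection with $1/4\le d\log n/d\log t\le2/3$ almost everywhere. By (9), it exchanges the two regularity conditions and preserves windows. It changes the density of a tail only by a bounded factor.

### 5.3 Every reference has a profile

Let $q$ be balanced with at most $k$ atoms, and put $f=f_q$. Below $t_-=1/q_1$, the function $t^{-1/2}f$ is constant, and $1/5\le t_-f(t_-)\le k/5$.

If $k$ is finite, define $t_+>t_-$ by $t_+f(t_+)=k$. Splitting the atoms at $1/t_+$ gives, for $t\ge t_+$,

$$5t^{1/3}f(t)\le\sum_iq_i^{2/3}\le5t_+^{1/3}f(t_+)+kt_+^{-2/3}=6t_+^{1/3}f(t_+).$$

If $k=\infty$, put $t_+=\infty$.

Pass to $\varphi$ and $n_\pm$ by Section 5.2. Above $n_+$, replace $\varphi$ by $\varphi(n_+)(n_+/n)^{1/2}$. By the last display and (9), this changes it by a bounded factor. Now $\varphi$ is regular with window $[n_-,n_+]$, and the inverse function of $N_q$ is a tail with density $\asymp\varphi$.

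Apply Lemma 4.3 with $(a,b)=(1/2,2)$. The density $g$ of the resulting tail $G$ is a sum of regular functions, so it is regular, with window $[n_-,Cn_+]$. Since $g\asymp\varphi$, (9) gives $c\le ng(n)\lesssim\sqrt k$ on this window. Thus $N=G^{-1}/c$ is a $Ck$-profile, and closeness gives $N\asymp N_q$.

### 5.4 Every profile has a reference

Let $N$ be a $k$-profile, and pass from $\varphi$ to $f$. By (9), $f$ has a window $[t_-,t_+]$ on which $1\le tf(t)\le k$. The tail $F(t)=\rho(n(t))$ has density $\asymp f$. Apply Lemma 4.3 with $(a,b)=(1/3,1/2)$.

We have $\nu_jz_j\gtrsim1$. Form $q$ by dividing each mass $\nu_j$ equally among

$$k_j=2\lceil\nu_jz_j\rceil\asymp z_jf(z_j)$$

labels. This reference is balanced. If $k$ is finite, then $z_jf(z_j)\lesssim k(z_j/t_+)^{2/3}$. There are boundedly many anchors in each dyadic interval, so $\sum_jk_j\lesssim k$.

Each atom in block $j$ has mass $\asymp1/z_j$. Therefore $D_q$ is $C$-close to $G$, hence to $F$, and $f_q\asymp f$. If $D_q(t')=F(t)=\varepsilon$, then $t'\asymp t$ and

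$$N_q(\varepsilon)=\sqrt{t'/f_q(t')}\asymp\sqrt{t/f(t)}=N(\varepsilon).$$

This proves Theorem 2.2. □

## 6 Radii below one half at every confidence level

Put $L=\log(1/\delta)>1$. We use [Zha26, Corollary 2]; Appendix I of that paper extends its results to zero-mass labels and countable domains. For balanced $q$, $0<\varepsilon<1/2$, and $\delta\le1/3$, the corollary reads

$$N^*(q,\varepsilon,\delta)\asymp\frac L\varepsilon+\inf_{0<z<\varepsilon}\max\left\{\sqrt L\,N^*(q,\varepsilon-z),\ \frac L{z^2}\right\}.\tag{10}$$

The infimum dominates $L/\varepsilon$.

**Necessity.** Let $N$ be the profile of $q$, with inverse $\rho$ and density $\varphi$. On $(0,1/2)$ we have $N^*(q,\cdot)\asymp N$. With $N$ in place of $N^*$, the infimum in (10) occurs where the two terms agree. It equals $LN_L(\varepsilon)$, where $N_L$ is the inverse of

$$\rho_L(n)=\rho(\sqrt L\,n)+n^{-1/2}.$$

The function $-n\rho_L'(n)=\varphi(\sqrt L\,n)+\frac12n^{-1/2}$ is $(1/2,2)$-regular and is at least $\frac12n^{-1/2}$. By the derivative formulas in Section 5.1, the first fact gives both convexity conditions and the second gives the Lipschitz bound. Thus $N_L\in\mathcal B$.

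**Sufficiency.** Let $N\in\mathcal B$ and $n_0=N(1/2-)$. The function $N$ is strictly decreasing. On $[n_0,\infty)$, its inverse has a regular density $\varphi$ with $2\sqrt n\,\varphi\ge1$. Its mass there is $1/2$, which forces $\varphi(n_0)\le1/4$.

Continue $\varphi$ to the left as a multiple of $n^{-1/2}$ until, at a point $n_1$, it reaches

$$\theta=\frac{1+4\varphi(n_0)}5\in[\varphi(n_0),2/5].$$

Below $n_1$, continue it as a multiple of $n^2$. The added mass is $2(\theta-\varphi(n_0))+\theta/2=1/2$. Also $n_1\varphi(n_1)\ge1/(4\theta)\ge5/8$. This extends $N$ to $(0,1]$ so that $2\sqrt L\,N$ is an $\infty$-profile.

Theorem 2.2 supplies a balanced $q$ with $N^*(q,\cdot)\asymp\sqrt L\,N$ on $(0,1/2)$. By (10),

$$N^*(q,\varepsilon,\delta)\asymp L\inf_{0<z<\varepsilon}\max\{N(\varepsilon-z),z^{-2}\}.$$

The infimum is at least $N(\varepsilon)$. Taking $z=\frac12N(\varepsilon)^{-1/2}\le\varepsilon/2$ and using the Lipschitz bound shows that it is at most $4N(\varepsilon)$. This proves Theorem 2.1. □

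## 7 A dominant reference atom

For any probability vector $\bar q$ and $0<\mu\le1$, the definitions give $N_{\mu\bar q}(\varepsilon)=\mu^{-1}N_{\bar q}(\varepsilon/\mu)$.

Suppose $q_1>1/2$ and $\mu=2(1-q_1)$. Then $\bar q=\tilde q/\mu$ is balanced, with $\bar q_1=1/2$. Equations (6) and (7), together with Section 5.3, give (3) for a $Ck$-profile $N\asymp N_{\bar q}$. Moreover $D_{\bar q}(4)\le\frac12+\frac12\psi(2)<\frac34$, so $N_{\bar q}(3/4)\le\sqrt{4/f_{\bar q}(4)}\le8$.

For the converse, Section 5.4 gives a balanced $\bar q$ with at most $Ck$ atoms and $N_{\bar q}\asymp N$. From here on, constants may depend on $K$. At the point where $D_{\bar q}(t)=3/4$, we have $\psi(\bar q_1t)\le3/4$ and $5t\le N_{\bar q}(3/4)^2\lesssim1$. Hence $\bar q_1\gtrsim1$.

Put $m=\mu\bar q$, and obtain $q$ by adding $1-\mu$ to $m_1$. The vectors $m$ and $\tilde q$ differ only in their first entries, both of which are $\asymp\mu$. For $t\ge1/\mu$, this gives

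$$f_{\tilde q}(t)\asymp f_m(t)\gtrsim\mu(\mu t)^{-1/3}\gtrsim|D_{\tilde q}(t)-D_m(t)|.$$

By Lemma 4.1, the numbers $\tau=\min\{t\ge1/\mu:D(t)\le\varepsilon\}$ for the two vectors are comparable. For each vector, $\sqrt{t/f(t)}$ is increasing and has order $1/\mu$ at $t=1/\mu$. Evaluating it at $\tau$ shows that

$$N_{\tilde q}(\varepsilon)+1/\mu\asymp N_m(\varepsilon)+1/\mu.$$

For $\varepsilon<2\mu$, the term $1/\mu$ is absorbed by $1/\varepsilon$. For $\varepsilon\ge2\mu$, both $N_{\tilde q}$ and $N_m$ vanish. Equations (6) and (7) now give (3), proving Theorem 2.3. □

## 8 Recovering the smoothed spectrum

**Proof of Theorem 2.4.** By definition, $\mathsf W(q,q')=\sup_\varepsilon|\log D_q^{-1}(\varepsilon)-\log D_{q'}^{-1}(\varepsilon)|$. Lemma 4.2 therefore gives $\Delta\le\mathsf W+C$.

For the other direction, we remove the term $N^\dagger$ from the curve. Let $N\asymp N_q$ be the profile of $q$. We claim that

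$$N(1-\eta)^2\asymp\inf_{\eta\le y<1}\frac\eta y\,N^*(q,1-y)^2.\tag{11}$$

Every term on the right is $\gtrsim N(1-\eta)^2$, because $N^*\gtrsim N$ and $N(1-y)^2/y$ is nondecreasing. At $y=\max\{\eta,\eta_0\}$, Section 5.1 gives $N^*(q,1-y)\asymp N(1-y)$ and $N(1-y)^2/y=N(1-\eta)^2/\eta$. This proves (11).

Thus $N_q\lesssim e^\Delta N_{q'}$. Squaring and integrating as in (5) gives $D_q^{-1}\lesssim e^{2\Delta}D_{q'}^{-1}$. Exchanging $q$ and $q'$ completes the proof. □

**Proof of Corollary 2.5(a).** Put $\theta=1-\beta$. For $-1/2<\theta<1/3$, the moment $\mathbb Ee^{\theta Z}$ is finite, and

$$\mathbb Ee^{\theta(\log(1/q_X)+Z)}=\mathbb Ee^{\theta Z}\sum_iq_i^\beta.$$

Couple the two smoothed spectra within distance $\mathsf W$. Comparing these moments, or the means when $\theta=0$, gives $H_\beta(q)\le H_\beta(q')+\mathsf W$. The bound is uniform in $\beta$, so it extends to the two endpoints by monotone and dominated convergence. Apply Theorem 2.4.

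For the other orders, let $q$ be uniform on $k\ge2$ labels. Obtain $q'$ by scaling $q$ by $1-\nu$ and spreading mass $\nu\le1/2$ over $\ell$ new labels. Put $z=\ell/\nu$ and suppose $\nu\le\chi(z/k)$. The tail $D_{q'}$ is 2-close to

$$G(t)=(1-\nu)\psi(t/k)+\nu\psi(t/z).$$

By (4), $\nu\psi(t/z)\le(k/t)^{1/3}$ and $\nu(1-\psi(t/z))\le(t/k)^{1/2}$. Using the first bound for $t\ge k$ and the second for $t\le k$ gives $|G(t)-D_q(t)|\le2\chi(t/k)$. Both densities are at least $\chi(t/k)/10$. Lemmas 4.1 and 4.2 yield $\Delta(q,q')\le C$.

For $\beta<2/3$, take $k=2$ and $\nu=\ell^{-1/2}$. Then $\sum_i(q_i')^\beta\ge\ell^{1-3\beta/2}\to\infty$, while $H_\beta(q)=\log2$. For $\beta>3/2$, take $\ell=1$ and $\nu=k^{-1/3}$. Then $H_\beta(q)=\log k$, while $H_\beta(q')\le\frac\beta{3(\beta-1)}\log k$. The coefficient is less than one, and is read as $1/3$ when $\beta=\infty$. □

**Proof of Corollary 2.5(b).** The smoothed spectrum of $q\otimes r$ is that of $q$ convolved with the information spectrum of $r$. Convolution with a common law does not increase the $\infty$-Wasserstein distance. Changing one factor at a time gives

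$$\mathsf W(q\otimes r,q'\otimes r')\le\mathsf W(q,q')+\mathsf W(r,r').$$

Apply Theorem 2.4. □

**Proof of Corollary 2.5(c).** Put $J=\lceil\frac32\log_2(2k)\rceil$. For $0\le j\le J$, record the integers

$$\ell_j=\lfloor\log_2f_q(2^j)\rfloor,\qquad a_j=\lfloor2^{-\ell_j}D_q(2^j)\rfloor.$$

Since $\frac15k^{-1/2}\le f_q(1)\le\frac15$, the first pair has $k^{O(1)}$ possible values. Given one pair, the next has boundedly many values, because $|\ell_{j+1}-\ell_j|\le1$ and $0\le D_q(2^j)-D_q(2^{j+1})\lesssim2^{\ell_j}$. So there are at most $k^C$ records.

If $q$ and $q'$ have the same record, then $f_q\asymp f_{q'}$ and $|D_q-D_{q'}|\lesssim f_q$ on $[1,2^J]$. These estimates extend to $t\le1$, where $1-D_q(t)=2f_q(t)=2f_q(1)\sqrt t$. They also extend to $t\ge2^J$. There the atoms below $1/t$ contribute at most $kt^{-2/3}\le1/2$ to $\sum_iq_i^{2/3}\ge1$, so

$$D_q(t)\asymp f_q(t)\asymp t^{-1/3}\sum_iq_i^{2/3}.$$

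Lemmas 4.1 and 4.2 give $\Delta(q,q')\le C$. List one reference for each record.

For the lower bound, take two atoms of mass $(1-\theta)/2$ and $k-2$ equal atoms of total mass $\theta\in[1/4,1/2]$. By (4), $D_q(t)=\theta+O(k^{-1/9})$ on $[k^{1/3},k^{2/3}]$. If two values of $\theta$ differ by at least $Ck^{-1/9}$, comparing quantiles at their midpoint gives $\mathsf W\ge\frac13\log k$. We obtain $ck^{1/9}$ references with pairwise $\Delta\ge\frac16\log k-C$. For large $k$, no member of the list can serve two of them. □

## A Proof of the quantile formula

### A.1 The moment program

First let $q$ be a vector on a finite domain, with $\varepsilon<1-\min_iq_i$. Let $I$ contain all labels if $q_1<1/8$ (the diffuse case), and all labels except 1 otherwise (the large-atom case).

A *witness* consists of a probability vector $r$ and random variables $U_i\in[0,1]$, $i\in I$, with $\mathbb EU_i=r_i$ and $\sum_{i\in I}\mathbb E(U_i-q_i)_+\ge\varepsilon$. With $w_i=\mathbb E(U_i-q_i)^2$ and $0/0=0$, put

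$$T_i=\frac{(r_i-q_i)^2}{r_i+q_i},\quad\Phi_i=\frac{w_i^2}{q_i^2+w_i},\quad M=\sum_iT_i,\quad S=\sum_{i\in I}\Phi_i,\quad\gamma=M+\sqrt S.$$

Theorem 2.1 of [Zhe26] says that $N^*(q,\varepsilon)$ is comparable to the least $n\ge1/\varepsilon$ for which every witness has $\max\{nM,n^2S\}\ge1$. Equivalently,

$$N^*(q,\varepsilon)\asymp\frac1\varepsilon+\sup_{\text{witnesses}}\frac1\gamma.\tag{12}$$

It suffices to prove (6) in this finite setting. Indeed, let $q^{(\ell)}$ merge all labels beyond $\ell$. Appendix A of [Zhe26] proves that $N^*(q,\varepsilon)=\sup_\ell N^*(q^{(\ell)},\varepsilon)$. The terms are nondecreasing, since randomly splitting the last label turns a test for $q^{(\ell+1)}$ into one for $q^{(\ell)}$. For large $\ell$ the alternative is nonempty and $\mu$ is unchanged. The functions $D$ and $f$ converge uniformly, so the right side of (6) converges too.

Write $m=\tilde q$, $D=D_m$, $f=f_m$, $\eta=1-\varepsilon$, and $\alpha=1-q_1$. In the large-atom case, $m_1\le\alpha\le7m_1$ and $\mu\le8m_1$, so $h\gtrsim1$ by (7). In the diffuse case, (4) gives

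$$h\asymp h_*:=\sum_iq_i\min\{1,\sqrt{q_i/\eta}\}.$$

### A.2 Upper bound

Fix a witness. For $i\in I$, put $y_i=\mathbb E\min\{U_i,q_i\}$ and $d_i=q_i-y_i$. Consider one coordinate with $q_i>0$ and drop its index. At least one of

$$y\ge q/16,\qquad T\ge q/6,\qquad y\Phi\ge q^3/32\tag{13}$$

holds. To see this, apply Cauchy–Schwarz using $qU^2\le\min\{U,q\}\max\{U,q\}^2$ to get $qr^2\le2y(q^2+w)$. If the first two alternatives fail, then $r>q/2$, and hence $yw>q^3/16$. So $w>q^2$ and $\Phi\ge w/2$, which gives the third.

Next, for every $s>0$,

$$d\le q\psi(qs)+C(s\Phi+T).\tag{14}$$

We may assume $d>q\psi(qs)$ and $T<q/6$. If $\psi(qs)\le15/16$, then $\psi(qs)\gtrsim(qs)^{-1/3}$, so $sd^3\gtrsim q^2$. Since $w\ge d^2$, we get $s\Phi\ge sd^4/(2q^2)\gtrsim d$. Otherwise $y<\frac25q\sqrt{qs}<q/16$, and (13) gives $s\Phi\gtrsim q\sqrt{qs}\ge d-q\psi(qs)$.

In the large-atom case, put $d_1=q_1-r_1=\sum_{i\in I}(r_i-q_i)$. We claim that

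$$d_1\le m_1\psi(m_1s)+C(sM^2+M).$$

Assume $d_1>m_1\psi(m_1s)$. Cauchy–Schwarz gives $M\ge d_1^2/(2\alpha+d_1)$. If $d_1\ge\frac35m_1$, then $M\gtrsim d_1$. Otherwise $m_1s>1$ and $sd_1^3\gtrsim m_1^2$, so $sM^2\gtrsim sd_1^4/m_1^2\gtrsim d_1$.

In both cases, the witness constraint says that $\sum_id_i\ge\varepsilon$. Summing gives

$$\varepsilon\le D(s)+C(s\gamma^2+\gamma).\tag{15}$$

If $D(t)\le\varepsilon$, take $s=2t$ and use $D(t)-D(2t)\gtrsim f(t)$ to obtain

$$\frac1\gamma\lesssim\sqrt{\frac t{f(t)}}+\frac1{f(t)}.\tag{16}$$

For $t\ge1/m_1$ we have $tf(t)\ge1/5$. So (16) gives $1/\gamma\lesssim N_m(\varepsilon)$ when $\varepsilon\le D(1/m_1)$. It remains to treat $\varepsilon>D(1/m_1)$.

In the large-atom case, (16) at $t=1/m_1$ gives $1/\gamma\lesssim1/\mu$, which suffices for $\varepsilon\le2\mu$. For $\varepsilon>2\mu$, letting $s\to0$ in (15) gives $\gamma\gtrsim\varepsilon$.

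In the diffuse case, $t=D^{-1}(\varepsilon)<1/q_1$, so $f(t)=\eta/2$. By (16), either $1/\gamma\lesssim N_m(\varepsilon)$ or $\gamma\gtrsim\eta$. Since $\sum_iy_i\le\eta$, (13) and Cauchy–Schwarz give

$$h_*\lesssim\sum_i\left(y_i+T_i+\sqrt{y_i\Phi_i/\eta}\right)\le\eta+\gamma.$$

Thus $\gamma\gtrsim\eta$ implies $1/\gamma\lesssim1/h$. This proves the upper bound in (6).

### A.3 Lower bound

We construct two witnesses. In both, $U_i=0$ when $q_i=0$.

**The term $N_m$.** Suppose $\varepsilon=D(t)$ with $t\ge8000/m_1$. Put $\sigma=0$ in the diffuse case and $\sigma=m_1\psi(m_1t)/\alpha$ otherwise. For $i\in I$, put $x_i=\psi(q_it)\ge\sigma$ and $\pi_i=(1-x_i)/2$. Let

$$U_i=\begin{cases}q_i\big(1+(x_i+\sigma)/\pi_i\big)&\text{with probability }\pi_i,\\q_i\big(1-x_i/(1-\pi_i)\big)&\text{otherwise.}\end{cases}$$

Then $0\le U_i\le q_i+4q_ix_i/(1-x_i)\le\frac12+10t^{-1/3}\le1$. The mean is $q_i(1+\sigma)$ and the expected excess is $q_i(x_i+\sigma)$, so the total excess is $D(t)$. In the large-atom case, set $r_1=q_1-\alpha\sigma\ge0$.

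We have $w_i\le10q_i^2x_i^2/(1-x_i)$. Use $\Phi_i\le w_i$ when $q_it\le1$, and $\Phi_i\le w_i^2/q_i^2$ otherwise. Either way, $\Phi_i\le81q_i\chi(q_it)/t$, so $S\lesssim f(t)/t$.

In the diffuse case $M=0$. Otherwise

$$M\le\alpha\sigma^2+\frac{(\alpha\sigma)^2}{q_1}\le2m_1\psi(m_1t)^2,\qquad M^2\le\frac{4m_1\chi(m_1t)}t\lesssim\frac{f(t)}t.$$

Thus $1/\gamma\gtrsim N_m(\varepsilon)$.

For $t<8000/m_1$, another term of (6) dominates $N_m$. In the large-atom case, $N_m(\varepsilon)\lesssim1/m_1\le8/\varepsilon$. In the diffuse case, $f(t)\gtrsim\sqrt t\sum_iq_i^{3/2}$ and $\eta=\int_0^tf(s)\,ds/s\ge2f(t)$. Hence

$$h\le\eta^{-1/2}\sum_iq_i^{3/2}\lesssim\sqrt{f(t)/t}=1/N_m(\varepsilon).$$

**The term $1/h$.** We need only consider a diffuse reference with $h_*\le1/2$. Set $U_i=0$ on the atoms exceeding $\eta$, whose total mass is some $\lambda\le h_*$. On the other atoms, put

$$r_i=\frac{q_i}{1-\lambda},\qquad\pi_i=\min\left\{1,\frac{\sqrt{q_i\eta}}{h_*}\right\},$$

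and let $U_i$ equal $r_i/\pi_i$ with probability $\pi_i$ and zero otherwise. Then $U_i\le\max\{2q_i,2h_*\}\le1$. Also $\sum_iy_i=\sum_{q_i\le\eta}q_i\pi_i\le\eta$, so this is a witness. Its costs satisfy $M\le\sum_i|r_i-q_i|=2\lambda$ and

$$S\le\sum_iw_i\le4\lambda^2+\sum_{0<q_i\le\eta,\ \pi_i<1}\frac{4q_i^2}{\pi_i}\le8h_*^2.$$

Hence $\gamma\lesssim h$. Together with (12), this proves Proposition 3.1. □

## AI methodology

An AI system developed the arguments and wrote this manuscript. The proofs have not been formally verified.
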